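\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Curvature Accelerates Hit-and-Run:\\ Sharp Convergence Rates for Ridged and Multimodal Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the spectral gap of Hit-and-Run for targets $e^{-\kappa U}$ as $\kappa\to\infty$, where the smooth potential $U$ attains its minimum nondegenerately on a compact manifold of codimension $k$. No convexity is assumed. The gap is of order $\kappa^{-(k-1)/2}$, unless the manifold is connected and $k\geq4$, in which case it is of order $\kappa^{-1}$. Thus Hit-and-Run is ballistic in codimension two and does not slow down at all in codimension one. Both rates are polynomially faster than for the corresponding Gaussians. For $k\geq2$ we also find the leading constants of the low eigenvalues, under a curvature condition if $k=2$. They come from a jump process along secants, a jump diffusion, or a diffusion. Finally, on thin strongly convex shells in $\R^d$ we prove a gap of the optimal order $1/d$, uniformly in the thickness of the shell.
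\end{abstract}

\section{Introduction}

Hit-and-Run \cite{Smith,BRS} draws a uniformly random line through its current state and resamples from the target restricted to that line. The Gibbs sampler does the same along $d$ fixed axes. Bou-Rabee, Eberle and Oberd\"orster \cite{BEO} asked how much is gained by giving up the axes, and answered the question for Gaussian targets. In their examples with condition number $\kappa$ and $k$ stiff directions, the rate is ballistic ($\kappa^{-1/2}$) for $k=1$, superdiffusive ($\kappa^{-1}\log\kappa$) for $k=2$, and diffusive ($\kappa^{-1}$) for $k=3$.

A stiff Gaussian concentrates near a linear subspace, so a linear change of variables removes its stiffness. This remedy fails for targets that concentrate near a curved or disconnected set, such as low-temperature Gibbs measures or posteriors with precise nonlinear observations. For these targets the Gaussian rates turn out to be misleading. Consider the density proportional to $e^{-\kappa(|x|^2-1)^2}$. A line through a point of the unit sphere crosses the sphere a second time, and the two crossings carry equal mass. Hit-and-Run therefore makes a macroscopic move in about half of its steps, however large $\kappa$ is.

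The quantitative theory of Hit-and-Run mostly concerns convex bodies and log-concave measures \cite{LV,ALZ,KV,Zhang}. Beyond convexity, there are bounds for bi-Lipschitz images of convex sets \cite{ABGM}, and a general transfer of Poincar\'e inequalities to chains dominating a ball walk \cite{AP}. Both exploit local moves. It is classical that Hit-and-Run can cross barriers in one step \cite{Smith,BRS,RS}, but we know of no sharp rates for such crossings. The closest asymptotic study is that of Beskos, Roberts, Thiery and Pillai \cite{BRTP} for random walk Metropolis on a flat ridge. They obtain a diffusion limit with rate $\kappa^{-1}$ for small proposals, and a jump limit with rate $\kappa^{-k/2}$ for large ones.

\paragraph{Main result for ridged and multimodal targets}
Let $\mu\propto e^{-\kappa U}$, where $U$ has a nondegenerate compact manifold of minima $M$ of codimension $k$, and $M$ is not a single point. The potential may have any number of other local minima, and barriers of any height. Theorem~\ref{thm:order} determines the order of the spectral gap in every case, see Table~\ref{tab}. Theorem~\ref{thm:sharp} identifies the limit of the rescaled low spectrum, and Theorem~\ref{thm:mix} gives mixing times without a warm start.

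\begin{table}[h]
\centering
\begin{tabular}{|ccccl|}
\hline
$k$ & Gaussians in \cite{BEO} & $M$ connected & $M$ disconnected & Mechanism\\
\hline
$1$ & $\kappa^{-1/2}$ & $1$ & $1$ & jumps\\
$2$ & $\kappa^{-1}\log\kappa$ & $\kappa^{-1/2}$ & $\kappa^{-1/2}$ & jumps\\
$3$ & $\kappa^{-1}$ & $\kappa^{-1}$ & $\kappa^{-1}$ & jumps and diffusion\\
$\geq4$ & & $\kappa^{-1}$ & $\kappa^{-(k-1)/2}$ & diffusion, then rare jumps\\
\hline
\end{tabular}
\caption{\textit{Order of the spectral gap of Hit-and-Run with $k$ stiff directions.}}
\label{tab}
\end{table}

In particular, in the plane Hit-and-Run is at least ballistic for every such potential. On a ridge of codimension two it is ballistic, while the Gibbs sampler is at best diffusive in almost every coordinate system (Lemma~\ref{lem:gibbs}).

\paragraph{Main result in high dimension}
The constants above depend on $U$, and hence on $d$. Theorem~\ref{thm:shell} shows that the phenomenon survives in high dimension. Let $I_d\leq\nabla^2V\leq LI_d$, and let the target density be any function of $V$ supported in a sufficiently thin shell around a level set. Then the spectral gap is at least $1/(108L^4d)$, however stiff the target is. Dieker and Vempala \cite{DV} analysed a related chain, the stochastic billiard on a convex boundary, by conductance. Their bound is quadratic in $d$ and needs only an upper curvature bound. Our proof uses Newtonian potential theory instead.

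As in \cite{BEO}, we count exact Hit-and-Run transitions. The restrictions to lines are multimodal here, and our rates do not apply to implementations that explore only the nearest mode on each line.

\paragraph{General restriction lemma for lines}
The main difficulty is that the transition density between two points depends on the mass of the whole line through them. That line may touch $M$ far away, to any order. The following lemma lets us discard such parts of each line.

Let $\sigma$ be the uniform distribution on $\Sph$ and $a$ the area of $\Sph$. Parametrize lines as $\ell=p+\R v$ with $p\in v^\perp$, and set $d\ell=dp\,\sigma(dv)$. Write $\ell_{xy}$ for the line through $x$ and $y$. For integrable $m\geq0$ and $f\in L^2(m)$, define
\begin{equation}\label{eq:form}
\E_m(f)\ =\ \int\Bigl(\inf_{c\in\R}\int_\ell(f-c)^2\,m\Bigr)\,d\ell\;.
\end{equation}

\begin{lemma}\label{lem:restrict}
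Let $G\subset\R^d\times\Sph$ be a Borel set invariant under $v\mapsto-v$. For a line $\ell$ with direction $v$, put $I_G(\ell)=\int_\ell1_G(\cdot,v)\,m$. Then, with $v=(y-x)/|y-x|$,
\[
\E_m(f)\ \geq\ \frac1a\iint 1_G(x,v)\,1_G(y,v)\,\frac{(f(x)-f(y))^2\,m(x)\,m(y)}{|x-y|^{d-1}\,I_G(\ell_{xy})}\,dx\,dy\;,
\]
with equality if $G=\R^d\times\Sph$.
\end{lemma}

\begin{proof}
Replacing $m$ by $\tilde m=1_G(\cdot,v)m$ on a line can only decrease the infimum in \eqref{eq:form}. The new infimum equals $(2I_G(\ell))^{-1}\iint_{\ell\times\ell}(f(x)-f(y))^2\tilde m(x)\tilde m(y)$. By polar coordinates, integration over $\ell$ and $(x,y)\in\ell\times\ell$ is integration against $\frac2a|x-y|^{1-d}dx\,dy$.
\end{proof}

\paragraph{Organization of paper}
Section~\ref{sec:HR} fixes notation. Section~\ref{sec:ridge} treats targets that concentrate near a manifold, and Section~\ref{sec:shell} treats convex shells in high dimension.

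\section{The Hit-and-Run sampler and its Dirichlet form}\label{sec:HR}

Let $d\geq2$, let $\mu=m/Z$ be a probability density, and put $I(\ell)=\int_\ell m$. The Hit-and-Run kernel is
\begin{equation}\label{eq:kernel}
\pi(x,dy)\ =\ \frac2a\,\frac{m(y)\,dy}{|x-y|^{d-1}\,I(\ell_{xy})}\;.
\end{equation}
On $L^2(\mu)$, it is the average over $v\sim\sigma$ of the conditional expectations given the line $x+\R v$. Hence it is self-adjoint with spectrum in $[0,1]$. With $Q(dx,dy)=\mu(dx)\pi(x,dy)$, its Dirichlet form is
\[
\E(f)\ =\ \frac12\iint(f(x)-f(y))^2\,Q(dx,dy)\ =\ \frac{\E_m(f)}Z\ \leq\ \int f^2d\mu\;.
\]
For $j\geq0$, define the min-max eigenvalues of $1-\pi$ by
\begin{equation}\label{eq:minmax}
\lambda_j\ =\ \inf_{\dim\mathcal V=j+1}\ \max\bigl\{\E(f):f\in\mathcal V,\ \|f\|_{L^2(\mu)}=1\bigr\}\;.
\end{equation}
Then $\lambda_0=0$, and $\lambda_1=\inf_f\E(f)/\Var_\mu(f)$ is the spectral gap.

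\section{Hit-and-Run near a manifold of minima}\label{sec:ridge}

In this section $m=e^{-\kappa U}$ and $\eps=\kappa^{-1/2}$. The potential $U:\R^d\to[0,\infty)$ is smooth and satisfies the following conditions.
\begin{itemize}
\item[(A1)] The set $M=\{U=0\}$ has at least two points. It is a finite disjoint union of compact connected smooth submanifolds without boundary, possibly of different dimensions.
\item[(A2)] For each $z\in M$, the kernel of $H_z=\nabla^2U(z)$ is the tangent space $T_z$ of $M$.
\item[(A3)] For some $q_0>0$, $U(x)\asymp|x|^{q_0}$ as $|x|\to\infty$.
\end{itemize}
Let $k$ be the smallest codimension of a component of $M$, and $n=d-k$. We write $N_z=T_z^\perp$ and $H_z[\xi]=\xi\cdot H_z\xi$. Constants $c,C>0$, and those implicit in $\asymp$, do not depend on $\kappa$ or $f$. Throughout, $\kappa$ is sufficiently large.

\begin{theorem}\label{thm:order}
Under \textup{(A1)--(A3)}, the spectral gap of Hit-and-Run satisfies
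\[
\lambda_1\ \asymp\ \begin{cases}\kappa^{-1}&\text{if $M$ is connected and $k\geq4$,}\\ \kappa^{-(k-1)/2}&\text{otherwise.}\end{cases}
\]
\end{theorem}

To describe the constants, suppose that $M$ is \emph{pure}, meaning that all its components have codimension $k$. Define a probability measure $\nu$ on $M$ and Gaussian measures $\gamma_z$ on $N_z$ by
\[
\nu(dz)\,\gamma_z(d\xi)\ =\ Z_0^{-1}e^{-H_z[\xi]/2}\,d\xi\,dz\;,
\]
where $Z_0$ is the normalizing constant. For $z\neq z'$ in $M$, $\xi\in N_z$ and $\xi'\in N_{z'}$, put $z_s=(1-s)z+sz'$, $\xi_s=(1-s)\xi+s\xi'$ and $v=(z'-z)/|z'-z|$. Set
\[
W(z,\xi,z',\xi')\ =\ \sum_{s\in\R:\ z_s\in M}\ \int_\R e^{-H_{z_s}[\xi_s+tv]/2}\,dt\ \in\ (0,\infty]\;.
\]
The \emph{secant form} and the \emph{diffusion form} are
\begin{align*}
\J(F)\ &=\ \frac{Z_0}a\iint\frac{(F(z)-F(z'))^2}{|z-z'|^{d-1}}\ \mathbb E_{\xi\sim\gamma_z,\,\xi'\sim\gamma_{z'}}\Bigl[\frac1W\Bigr]\,\nu(dz)\,\nu(dz')\;,\\
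\D(F)\ &=\ \int|\nabla F(z)|^2\ \mathbb E_{g\sim\mathcal N(0,I_d)}\Bigl[\frac1{H_z[g]}\Bigr]\,\nu(dz)\qquad(k\geq3)\;.
\end{align*}
For a form $\mathcal L$, let $\Lambda_j(\mathcal L)$ be its min-max values in $L^2(\nu)$, defined as in \eqref{eq:minmax} with $\mathcal V\subset C^\infty(M)$. Define $\Lambda^{\rm lc}_j(\mathcal L)$ in the same way using locally constant functions. We set $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:sharp}
Assume \textup{(A1)--(A3)} and let $M$ be pure. For every $j\geq1$, the following limits hold as $\kappa\to\infty$.
\begin{itemize}
\item[(a)] Let $k=2$. If $n\geq1$, assume that the second fundamental form of $M$ is a nonzero tensor at each point. Then $\kappa^{1/2}\lambda_j\to\Lambda_j(\J)$.
\item[(b)] If $k=3$, then $\kappa\lambda_j\to\Lambda_j(\D+\J)$.
\item[(c)] If $k\geq4$, then $\kappa\lambda_j\to\Lambda_j(\D)$.
\item[(d)] If $k\geq4$, then $\kappa^{(k-1)/2}\lambda_j\to\Lambda_j^{\rm lc}(\J)$.
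\end{itemize}
\end{theorem}

For $k=1$ we determine the order of the gap but not its limit.

We record some consequences of the assumptions. Let $\psi(r)=r^2$ for $r\leq1$ and $\psi(r)=r^{q_0}$ for $r\geq1$. Then
\begin{equation}\label{eq:growth}
U(x)\ \asymp\ \psi(\dist(x,M))\qquad\text{on $\R^d$.}
\end{equation}
Fix a small tubular neighborhood $O$ of $M$. Its points are uniquely written as $x=z+\eps\xi$ with $z\in M$ and $\xi\in N_z$. The map $x\mapsto z$ is Lipschitz, $m(x)\leq e^{-c|\xi|^2}$, and $\mu(O^c)\leq Ce^{-c\kappa}$. A small fixed ball centered on a component of codimension $k'$ has $m$-mass of order $\eps^{k'}$, so $Z\asymp\eps^k$. If $M$ is pure, Laplace's method \cite{Hwang} gives $Z/\eps^k\to Z_0$, and the density of $\mu$ in the variables $(z,\xi)$ converges locally uniformly to that of $\nu(dz)\gamma_z(d\xi)$.

\subsection{Spectral gap of Hit-and-Run: Lower bound}

We first show that there are no slow modes away from $M$, whatever the landscape of $U$.

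\begin{lemma}\label{lem:tail}
For all $R\geq1$ and $f\in L^2(\mu)$,
\[
\int_{\{\kappa U\geq R\}}f^2\,d\mu\ \leq\ C\,\E(f)+Ce^{-R/4}\int f^2\,d\mu\;.
\]
\end{lemma}

\begin{proof}
For $x\notin M$, let $r=\dist(x,M)$ and let $z$ be a nearest point of $M$. By \eqref{eq:growth}, there is $\eta\in(0,\frac12)$, independent of $x$, such that $U\leq U(x)/2$ on $B(z,2\eta r)$. Call $v$ a \emph{descent direction} at $x$ if the set
\[
Y_{x,v}\ =\ \{y\in x+\R v:\ |y-x|\leq2r,\ U(y)\leq U(x)/2\}
\]
has length at least $\eta r$. This holds whenever the line meets $B(z,\eta r)$. So descent directions have $\sigma$-measure at least some $c_0>0$, independent of $x$.

Let $G$ consist of the pairs $(x,v)$ with $\kappa U(x)\geq R$ and $v$ a descent direction at $x$. For such a pair, \eqref{eq:growth} gives $r\geq c\eps$, and for $y\in Y_{x,v}$ it gives
\[
m(x)\ \leq\ e^{-\kappa U(x)/2}m(y)\ \leq\ e^{-R/4}e^{-c\kappa\psi(|x-y|)}m(y)\;.
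\]
Average over $y\in Y_{x,v}$, then integrate $x$ along the line. Since $\int_\R e^{-c\kappa\psi(|s|)}ds\leq C\eps$, we get $I_G(\ell)\leq Ce^{-R/4}I(\ell)$ for every line $\ell$. Let $c_\ell$ be the $m$-weighted mean of $f$ on $\ell$. Then
\[
\int_\ell1_Gf^2m\ \leq\ 2\int_\ell(f-c_\ell)^2m+2c_\ell^2I_G(\ell)\ \leq\ 2\int_\ell(f-c_\ell)^2m+Ce^{-R/4}\int_\ell f^2m\;.
\]
After integration over $\ell$, the left side is at least $c_0\int_{\{\kappa U\geq R\}}f^2m$.
\end{proof}

Call $(x,v)\in\R^d\times\Sph$ \emph{tangent} if $x\in M$ and $v\in T_x$. The tangent pairs form a compact set.

\begin{lemma}\label{lem:trans}
Let $G\subset\R^d\times\Sph$ be compact and contain no tangent pair. Then, with $v=(y-x)/|y-x|$,
\[
\iint1_G(x,v)\,1_G(y,v)\,\frac{(f(x)-f(y))^2}{|x-y|^{d-1}}\,\mu(dx)\,\mu(dy)\ \leq\ C_G\,\eps^{1-k}\,\E(f)\;.
\]
\end{lemma}

\begin{proof}
We may assume that $G$ is invariant under $v\mapsto-v$. By compactness and (A2), there is $r>0$ such that each $(x,v)\in G$ satisfies either $U(x)\geq r$, or $\partial_v^2U(x+sv)\geq r$ for all $|s|\leq r$. On a given line, points of the first kind contribute at most $Ce^{-\kappa r}$ to $I_G$. Points of the second kind are covered by at most $C$ segments on which $U$ is nonnegative and $r$-strongly convex. Each segment has mass at most $C\eps$. Hence $I_G\leq C\eps$, and the claim follows from Lemma~\ref{lem:restrict} and $Z\asymp\eps^k$.
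\end{proof}

The next argument uses compactness of $M$ to produce enough transversal secants. A linear subspace has none.

\begin{lemma}\label{lem:lower}
It holds that $\lambda_1\geq c\,\eps^{k-1}$.
\end{lemma}

\begin{proof}
Let $M_0$ be the union of the components of codimension $k$. It has at least two points. For $z,z'\in M$, write $z\sim z'$ if $z'-z\notin T_z\cup T_{z'}$. This relation is symmetric and open. We claim:
\begin{equation}\label{eq:secant}
\text{each $z\in M$ is related to a point of each component $M'\neq\{z\}$ of $M_0$.}
\end{equation}
Let $z_1\in M'$ be farthest from $z$. Then $0\neq z_1-z\perp T_{z_1}$, so $z'-z\notin T_{z'}$ for all $z'\in M'$ near $z_1$. Suppose all these $z'$ lay in $z+T_z$. Then $T_{z_1}\subset T_z$, and equality holds because $M'$ has maximal dimension. This gives $z_1-z\in T_{z_1}$, a contradiction, and proves \eqref{eq:secant}.

Suppose $z\sim z'$ with $z'\in M_0$. For all sufficiently small balls $A,A'$ centered at $z,z'$, Lemma~\ref{lem:trans} gives
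\begin{equation}\label{eq:edge}
\iint_{A\times A'}(f(x)-f(y))^2\,\mu(dx)\,\mu(dy)\ \leq\ C\eps^{1-k}\E(f)\;,\qquad\text{and}\quad\mu(A')\geq c\;.
\end{equation}
Fix one related pair $z_0,z_0'\in M_0$ with such balls $A_0,A_0'$, and let $b$ be the $\mu$-mean of $f$ on $A_0'$. Call $z\in M$ \emph{good} if, for some ball $A$ centered at $z$ and some $C$, we have $\int_A(f-b)^2d\mu\leq C\eps^{1-k}\E(f)$ for all $f$ and all small $\eps$.

By \eqref{eq:edge} and Jensen's inequality, $z_0$ is good. By \eqref{eq:edge} and the triangle inequality, every point related to a good point of $M_0$ is good. The good set is open. Its intersection with $M_0$ is also closed. Indeed, if good points $z_i\in M_0$ converge to $z$, choose $z'\in M_0$ with $z'\sim z$. Then $z'\sim z_i$ for large $i$, so $z'$ is good, and hence so is $z$. Thus the component of $z_0$ is good, and by \eqref{eq:secant} all of $M$ is good.

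By compactness, $\int_{\{U<c\}}(f-b)^2d\mu\leq C\eps^{1-k}\E(f)$ for some $c>0$. Add Lemma~\ref{lem:tail} for $f-b$ with $R=c\kappa$, and absorb its last term. This gives $\Var_\mu(f)\leq C\eps^{1-k}\E(f)$.
\end{proof}

\subsection{Spectral gap of Hit-and-Run: Upper bound}

We need a lower bound and a limit formula for the mass of a line.

\begin{lemma}\label{lem:line}
\textup{(i)} For $x$ in a fixed compact set, every line through $x$ satisfies $I\geq c\eps\,m(x)$. If $x=z+\eps\xi\in O$ and $P_z$ is the projection onto $N_z$, then also
\[
I(x+\R v)\ \geq\ \frac{c\,\eps\,m(x)}{|P_zv|+(\eps|\xi|)^{1/2}+\eps^{1/3}}\;.
\]
\textup{(ii)} Let $\ell_\eps=\{p+sv+\eps w_\eps(s):s\in\R\}$, where $|v|=1$ and the affine maps $w_\eps:\R\to\R^d$ converge to $w$. Then
\[
\frac{I(\ell_\eps)}\eps\ \longrightarrow\ \sum_{s:\ p+sv\in M}\ \int_\R e^{-H_{p+sv}[w(s)+tv]/2}\,dt\ \in\ [0,\infty]\;.
\]
\end{lemma}

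\begin{proof}
(i) Suppose that $\partial_v^2U(x+sv)\leq C\theta^2$ for $|s|\leq\eps/\theta$. For these $s$, we have $U(x+sv)+U(x-sv)\leq2U(x)+C\eps^2$, and hence $m(x+sv)+m(x-sv)\geq c\,m(x)$. So $I\geq c\eps\,m(x)/\theta$. We may always take $\theta=1$. We may also take the displayed denominator, since then $|s|\leq\eps^{2/3}$ and $\partial_v^2U(x+sv)\leq H_z[v]+C(\eps|\xi|+|s|)$.

(ii) Near a parameter $s_0$ with $z=p+s_0v\in M$, substitute $s=s_0+\eps t$. The integrand converges to $e^{-H_z[w(s_0)+tv]/2}$. If $v\in T_z$ at some intersection, this is a positive constant in $t$, and Fatou's lemma gives the limit $\infty$. Otherwise there are finitely many intersections, because an accumulation point would be a tangency. Near each of them, $U\geq c(s-s_0)^2-C\eps^2$ on $\ell_\eps$, so dominated convergence applies. The rest of the line contributes $O(e^{-c\kappa})$.
\end{proof}

For the rest of this subsection let $M$ be pure. Write $x=z+\eps\xi$, $y=z'+\eps\xi'$ and $r=|z-z'|\leq C|x-y|$. Since $|P_z(z'-z)|\leq Cr^2$, the direction $v$ of $\ell_{xy}$ satisfies $|P_zv|\leq C(r+\eps(|\xi|+|\xi'|)/r)$. Apply Lemma~\ref{lem:line}(i) at $x$ and at $y$ and take the geometric mean. On $O\times O$, this gives
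\begin{equation}\label{eq:dom}
Q(dx,dy)\ \leq\ C\eps^{k-1}\,e^{-c(|\xi|^2+|\xi'|^2)}\,\frac{\min(1,\,r+\eps/r+\eps^{1/3})}{|x-y|^{d-1}}\,dz\,d\xi\,dz'\,d\xi'\;.
\end{equation}
The measure $Q$ has limits on two scales.

\paragraph{Long moves}
For fixed $z\neq z'$ and $\xi,\xi'$, Lemma~\ref{lem:line}(ii) gives $I(\ell_{xy})/\eps\to W$. Hence, in the sense of pointwise convergence of densities,
\begin{equation}\label{eq:far}
\eps^{1-k}Q\ \longrightarrow\ \frac{2Z_0}{a\,r^{d-1}\,W}\ \nu(dz)\gamma_z(d\xi)\,\nu(dz')\gamma_{z'}(d\xi')\;.
\end{equation}
Together with \eqref{eq:dom}, this shows
\begin{equation}\label{eq:Jbound}
\J(F)\ \leq\ C\iint\frac{(F(z)-F(z'))^2}{|z-z'|^{n+k-2}}\,dz\,dz'\;.
\end{equation}

\paragraph{Short moves}
Let $k\geq2$. Take a local parametrization $\varphi(u)$ of $M$, $u\in\R^n$, and a smooth orthonormal normal frame, which identifies $N_{\varphi(u)}$ with $\R^k$. Let $\Phi(u,w)$ be the point with foot $\varphi(u)$ and normal coordinate $w$. Put
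\begin{equation}\label{eq:chart}
x=\Phi(u,\eps\xi)\;,\qquad y=\Phi(u+\eps h,\eps\xi')\;,
\end{equation}
and let $q_\eps$ be the density of $Q$ in the variables $(u,\xi,h,\xi')$. By \eqref{eq:dom},
\begin{equation}\label{eq:domnear}
q_\eps\ \leq\ C\,e^{-c(|\xi|^2+|\xi'|^2)}\,(|h|+|\xi-\xi'|)^{1-d}\;.
\end{equation}
The vector $(y-x)/\eps$ is smooth in $\eps$ and tends to $b=D\varphi(u)h+\xi'-\xi$. Since $\dim M\leq d-2$, almost every line through $z=\varphi(u)$ meets $M$ only at $z$ and is not tangent there. Lemma~\ref{lem:line}(ii) therefore gives, almost everywhere,
\[
q_\eps\ \longrightarrow\ q\ =\ \frac{2\det(D\varphi^TD\varphi)}{a\,Z_0}\ \frac{e^{-H_z[\xi]/2-H_z[\xi']/2}}{|b|^{d-1}\int_\R e^{-H_z[\xi+t(\xi'-\xi)/|b|]/2}\,dt}\;.
\]
The function $q$ is even in $h$ and continuous on $\{\xi\neq\xi'\}$.

By comparison with \eqref{eq:kernel}, $q$ describes $z\sim\nu$ and $\xi\sim\gamma_z$, followed by a Hit-and-Run step from $\xi$ to $\xi+b$ for the density $e^{-H_z[\cdot]/2}$ on $\R^d$. In this step $b=tv$, where $v\sim\sigma$ and
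\[
t\ \sim\ \mathcal N\bigl(-v\cdot H_z\xi/H_z[v],\ 1/H_z[v]\bigr)\;.
\]
Averaging over $\xi$ gives $\mathbb E[t^2\,|\,z,v]=2/H_z[v]$. Replace $v$ by a standard Gaussian vector $g$, whose tangential and normal parts are independent. For $p\in T_z$, we obtain
\begin{equation}\label{eq:diffusivity}
\tfrac12\,\mathbb E\bigl[(p\cdot b)^2\,\big|\,z\bigr]\ =\ \mathbb E\frac{(p\cdot g)^2}{H_z[g]}\ =\ |p|^2\,\mathbb E\frac1{H_z[g]}\;.
\end{equation}

In cases (a), (b), (c), (d) of Theorem~\ref{thm:sharp}, define the scale and the limit form by
\[
(s_\eps,\mathcal L)\ =\ (\eps,\J),\quad(\eps^2,\D+\J),\quad(\eps^2,\D),\quad(\eps^{k-1},\J)\;,
\]
respectively. Call $F$ \emph{admissible} if it is smooth on $M$ and, in case (d), locally constant.

\begin{lemma}\label{lem:recovery}
Let $F$ be admissible. Set $f(z+\eps\xi)=F(z)$ on $O$ and $f=0$ elsewhere. Then $\E(f)/s_\eps\to\mathcal L(F)<\infty$. The curvature condition in \textup{(a)} is not needed here.
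\end{lemma}

\begin{proof}
Finiteness follows from \eqref{eq:Jbound}. Pairs outside $O\times O$ contribute $O(e^{-c\kappa})$ to $\E(f)$. Fix a small $\delta$ and a large $K$, and split the other pairs according to $r$.

By \eqref{eq:dom} and \eqref{eq:far}, pairs with $r>\delta$ contribute $\eps^{k-1}(\J_\delta(F)+o(1))$. Here $\J_\delta$ denotes $\J$ restricted to $r>\delta$. This settles the case of locally constant $F$, so let $n\geq1$.

By \eqref{eq:dom} and the Lipschitz continuity of $F$, pairs with $K\eps<r\leq\delta$ contribute at most
\[
C\eps^{k-1}\int_{K\eps}^\delta r^{2-k}\min\bigl(1,\,r+\eps/r+\eps^{1/3}\bigr)\,dr\ \leq\
\begin{cases}C\eps\,\delta&k=2,\\ C\eps^2\,(\delta+K^{-1}+o(1))&k=3,\\ C\eps^2K^{-1}&k\geq4.\end{cases}
\]
Pairs with $r\leq K\eps$ contribute at most $CK^2\eps^2$, which is negligible for $k=2$. For $k\geq3$, use a partition of unity on $M$, the variables \eqref{eq:chart}, and dominated convergence with \eqref{eq:domnear}. The contribution is $\eps^2(\D_K(F)+o(1))$, where $\D_K(F)\uparrow\D(F)$ as $K\to\infty$ by \eqref{eq:diffusivity}. Now let $\eps\to0$, and then $\delta\to0$ and $K\to\infty$.
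\end{proof}

\subsection{Convergence of the low spectrum}

It remains to show that no other functions do better than those of Lemma~\ref{lem:recovery}. Steps 1 and 2 below adapt averaging arguments for nonlocal energies from \cite{BBM} and \cite{JW}, respectively. A related smoothing argument for Markov chains appears in \cite{AP}.

\begin{lemma}\label{lem:compact}
Consider one of the cases \textup{(a)--(d)}. Along a sequence $\eps\to0$, suppose that $\|f_\eps\|_{L^2(\mu)}\leq C$ and $\E(f_\eps)\leq Cs_\eps$. Put $F_\eps(z,\xi)=f_\eps(z+\eps\xi)$.
\begin{itemize}
\item[(i)] A subsequence of $F_\eps$ converges in $L^2_{\rm loc}(dz\,d\xi)$ to a function $F(z)$ independent of $\xi$.
\item[(ii)] Along any such subsequence, $\int f_\eps^2d\mu\to\int F^2d\nu$ and $\liminf\E(f_\eps)/s_\eps\geq\mathcal L(F)$.
\item[(iii)] There are admissible $F_i$ with $\|F_i-F\|_{L^2(\nu)}^2+\mathcal L(F_i-F)\to0$.
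\end{itemize}
\end{lemma}

\begin{proof}
The sequence $F_\eps$ is bounded in $L^2_{\rm loc}$. In a chart we write it as $F_\eps(u,\xi)$.

\emph{Step 1: compactness if $k\geq3$ or $n=0$.}
Let $\K$ be a compact set of tuples $(u,\xi,h,\xi')$ with $\xi\neq\xi'$. On $\K$ the limiting direction $b$ is not tangent. So for small $\eps$, Lemma~\ref{lem:trans} applies with a fixed $G$ to all corresponding pairs \eqref{eq:chart}. Moreover, $|x-y|^{1-d}\mu(dx)\mu(dy)\asymp\eps^{1-k}du\,d\xi\,dh\,d\xi'$ on $\K$. Therefore
\begin{equation}\label{eq:diffquot}
\int_\K\Theta_\eps^2\ \leq\ C_\K\,\eps^{-2}\E(f_\eps)\;,\qquad\text{where}\quad\Theta_\eps=\frac{F_\eps(u+\eps h,\xi')-F_\eps(u,\xi)}\eps\;.
\end{equation}
Fix $R$ and a smooth probability density $\zeta(h,\xi')$ with compact support in $\{|\xi'|>R\}$. Let $\bar F_\eps(u)=\int F_\eps(u+\eps h,\xi')\,\zeta\,dh\,d\xi'$. For $|\xi|\leq R$,
\[
\bar F_\eps(u)-F_\eps(u,\xi)=\eps\int\Theta_\eps\,\zeta\,dh\,d\xi'\;,\qquad\nabla\bar F_\eps(u)=-\int\Theta_\eps\,\nabla_h\zeta\,dh\,d\xi'\;.
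\]
By \eqref{eq:diffquot}, the first expression tends to zero in $L^2$, locally in $u$. If $k\geq3$, the second is locally bounded in $L^2$, and (i) follows from Rellich's theorem and a diagonal argument. If $n=0$, the $\bar F_\eps$ are bounded sequences of numbers, and (i) follows as well.

\emph{Step 2: compactness if $k=2$ and $n\geq1$.}
Parametrize $M$ near $z_0=\varphi(0)$ as a graph over $T_{z_0}$. By the curvature condition, there are a unit vector $e\in T_{z_0}$ and a smooth function $g$, vanishing on $M$ near $z_0$, with $\partial_e^2g(z_0)>0$. Choose a ball $B$ around $z_0$ and a symmetric neighborhood $S\subset\Sph$ of $\pm e$ such that
\[
U\geq c\,g^2\quad\text{and}\quad\partial_v^2g\geq c_1>0\qquad\text{on $B$, for all $v\in S$.}
\]
Take a narrow double cone $\Gamma\subset T_{z_0}$ around $e$ and a small $\delta>0$. Fix $R$ and $\delta'\in(0,\delta)$. Consider $x=\Phi(u,\eps\xi)$ and $y=\Phi(u+h,\eps\xi')$ with
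\begin{equation}\label{eq:range}
|u|\leq2\delta\;,\qquad h\in\Gamma\;,\quad\delta'\leq|h|\leq\delta\;,\qquad|\xi|,|\xi'|\leq R\;.
\end{equation}
For small $\eps$, both points lie in $B$, the direction of $\ell_{xy}$ lies in $S$, and $|x-y|\asymp|h|$.

On $\ell_{xy}\cap B$, the function $g$ is $c_1$-strongly convex, and it is $O(\eps)$ at $x$ and $y$. So its minimum is at most $-2A$, with $A=c|h|^2$. Where $g\geq-A$, strong convexity gives $|g'|^2\geq2c_1(g-\min g)\geq2c_1A$, and this set consists of at most two intervals. Thus, for $G=B\times S$ and small $\eps$,
\[
I_G(\ell_{xy})\ \leq\ C\eps A^{-1/2}+Ce^{-c\kappa A^2}\ \leq\ C\eps/|h|\;,
\]
with $C$ independent of $\delta'$. Since $d-2=n$ and $Z\asymp\eps^2$, Lemma~\ref{lem:restrict} yields
\begin{equation}\label{eq:log}
\limsup_{\eps\to0}\int_{\eqref{eq:range}}\frac{(F_\eps(u+h,\xi')-F_\eps(u,\xi))^2}{|h|^n}\,du\,d\xi\,dh\,d\xi'\ \leq\ C_R\;,
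\end{equation}
again uniformly in $\delta'$.

Let $\bar F_\eps(u)$ be the average of $F_\eps(u+h,\xi')$ over $(h,\xi')$ in \eqref{eq:range}, with weight $|h|^{-n}$. The total weight is $c_R\log(\delta/\delta')$. By Jensen's inequality,
\[
\limsup_{\eps\to0}\|F_\eps-\bar F_\eps\|^2_{L^2(|u|\leq2\delta,\,|\xi|\leq R)}\ \leq\ C_R/\log(\delta/\delta')\;.
\]
For fixed $\delta'$, the averaging operator has a bounded kernel on a bounded set, so it is compact. Letting $\delta'\to0$ and covering $M$ by finitely many such charts proves (i).

\emph{Step 3: proof of (ii).}
Outside $\{z+\eps\xi:|\xi|\leq R\}$ we have $\kappa U\geq cR^2$ for small $\eps$. Since $\E(f_\eps)\to0$, Lemma~\ref{lem:tail} bounds the limiting mass of $f_\eps^2\mu$ there by $Ce^{-cR^2}$. This gives convergence of the norms.

To bound the $\liminf$, we may pass to a subsequence realizing it along which $F_\eps\to F$ almost everywhere. By \eqref{eq:far} and Fatou's lemma, the contribution of pairs with $r>\delta$ to $\eps^{1-k}\E(f_\eps)$ has lower limit at least $\J_\delta(F)$. This settles cases (a) and (d), and all cases with $n=0$.

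Now let $k\geq3$ and $n\geq1$. By \eqref{eq:diffquot}, we may assume that $\Theta_\eps\rightharpoonup\Theta$ weakly in $L^2$ on compact subsets of $\{\xi\neq\xi'\}$. Let $\Psi$ be a test function on this set that is odd in $h$. Since $\int\Psi\,dh=0$,
\[
\int\Theta_\eps\Psi\ =\ \int F_\eps(u,\xi')\,\frac{\Psi(u-\eps h,\xi,h,\xi')-\Psi(u,\xi,h,\xi')}\eps\ \longrightarrow\ -\int F\;h\cdot\nabla_u\Psi\;.
\]
Taking $\Psi$ of product form shows that $F\in H^1(M)$. The same identity then shows that the part of $\Theta$ that is odd in $h$ equals $h\cdot\nabla_uF$.

Let $\K$ be as in Step 1 and symmetric in $h$, and let $\chi(u)\geq0$ belong to a partition of unity. Since $q$ is bounded on $\K$, the functions $\Theta_\eps\min(q_\eps,q)^{1/2}$ converge weakly to $\Theta q^{1/2}$ in $L^2(\K)$. As $q$ is even in $h$,
\[
\liminf\int_\K\chi\,\Theta_\eps^2\,q_\eps\ \geq\ \int_\K\chi\,\Theta^2q\ \geq\ \int_\K\chi\,(h\cdot\nabla_uF)^2\,q\;.
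\]
Exhaust $\{\xi\neq\xi'\}$ by such sets, sum over the partition of unity, and use \eqref{eq:diffusivity}. For every $\delta>0$, the contribution of pairs with $r\leq\delta$ to $\eps^{-2}\E(f_\eps)$ then has lower limit at least $\D(F)$. This settles case (c). Adding the pairs with $r>\delta$ settles case (b).

\emph{Step 4: proof of (iii).}
There is nothing to prove if $n=0$. In case (d), Step 3 gives $\D(F)=0$, so $F$ is itself admissible. In cases (b) and (c), we have $F\in H^1(M)$ and $\mathcal L\leq C\|\cdot\|_{H^1}^2$, using \eqref{eq:Jbound} in case (b). Smooth functions are dense in $H^1(M)$.

In case (a), take a smooth cutoff $\chi$ supported in $\{|u|\leq\delta\}$ in a chart from Step 2. Let $\omega(h)=\|(\chi F)(\cdot+h)-\chi F\|_{L^2(\R^n)}$. By \eqref{eq:log}, $\omega^2|h|^{-n}$ is integrable near zero on $\Gamma$. Choose $K>2$ with $B(Ke,2)\subset\Gamma$, and average the inequality
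\[
\omega(h)^2\ \leq\ 2\omega(h')^2+2\omega(h'+h)^2
\]
over $h'\in B(K|h|e,|h|)$. Both $h'$ and $h'+h$ lie in $\Gamma$ and have length comparable to $|h|$. Hence $\int_{|h|\leq1}\omega^2|h|^{-n}dh<\infty$.

Mollification does not increase $\omega$. By dominated convergence, mollifications of $\chi F$ therefore converge to $\chi F$ both in $L^2$ and in the seminorm on the right of \eqref{eq:Jbound}. A partition of unity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Lemma~\ref{lem:recovery} and polarization on any $(j+1)$-dimensional space of admissible functions. This gives $\limsup\lambda_j/s_\eps\leq\Lambda$, where $\Lambda$ is the asserted limit.

Conversely, suppose that $\lambda_j/s_\eps\to\Lambda'<\infty$ along a sequence. Choose orthonormal $f_\eps^0,\dots,f_\eps^j$ whose unit combinations all have energy at most $(\Lambda'+o(1))s_\eps$. By Lemma~\ref{lem:compact}(i), they have limits $F^0,\dots,F^j$ along a subsequence. Apply part (ii) to their linear combinations. It shows that the $F^i$ are orthonormal in $L^2(\nu)$, and that $\mathcal L\leq\Lambda'$ on their unit combinations. Approximating each $F^i$ as in part (iii) gives $\Lambda\leq\Lambda'$.
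\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $M$ be connected, so that it is pure and $n\geq1$. If $k\geq4$, apply Theorem~\ref{thm:sharp}(c). Here $0<\Lambda_1(\D)<\infty$ by the Poincar\'e inequality on $M$. If $k\leq3$, the lower bound is Lemma~\ref{lem:lower}. The upper bound is trivial for $k=1$, and for $k=2,3$ it follows from Lemma~\ref{lem:recovery} with a nonconstant $F$.

Let $M$ be disconnected. The lower bound is again Lemma~\ref{lem:lower}. Choose a component, of codimension $k_1$, such that some other component has codimension $k$. Let $O_1\subset O$ be its tube and $f=1_{O_1}$. Then $\Var_\mu(f)\asymp\eps^{k_1-k}$. By Lemma~\ref{lem:line}(i), $I(\ell_{xy})\geq c\eps\sqrt{m(x)m(y)}$ on $O\times O$. Therefore
\[
\E(f)\ =\ Q(O_1\times O_1^c)\ \leq\ \mu(O^c)+\frac C{Z\eps}\int_{O_1}\sqrt m\ \int_O\sqrt m\ \leq\ C\eps^{k_1-1}\;,
\]
and $\lambda_1\leq C\eps^{k-1}$.
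\end{proof}

\subsection{Discussion of the rates of Hit-and-Run}

The limits in Theorem~\ref{thm:sharp} depend only on the embedding of $M$ and on the Hessians along $M$. Barrier heights, which govern the Eyring--Kramers law for Langevin dynamics \cite{BGK}, affect neither the exponent nor the constant. The formulas also show what is special about Gaussians. On a linear subspace every secant is tangent, so $W=\infty$ and the secant form vanishes.

\paragraph{A circle in three dimensions}
Let $U(x)=\frac18(|x|^2-1)^2+\frac12x_3^2$. Then $M$ is the unit circle, $H_z$ is the projection onto $N_z$, and $Z_0/a=\pi$. A chord of length $r$ has $W=2\sqrt{2\pi}\,r^{-1}(e^{-\xi_3^2/2}+e^{-\xi_3'^2/2})$. Fourier modes diagonalize $\J$. For independent standard normal variables $g,g'$ and $l\geq1$, we obtain
\[
\lambda_{2l-1}\ \sim\ \lambda_{2l}\ \sim\ \sqrt{\frac2{\pi\kappa}}\ \ \mathbb E\Bigl[\frac1{e^{-g^2/2}+e^{-g'^2/2}}\Bigr]\,\Bigl(1+\frac13+\dots+\frac1{2l-1}\Bigr)\;.
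\]
A straight Gaussian ridge of the same width has rate $\kappa^{-1}\log\kappa$ \cite{BEO}. Bending it into a circle makes Hit-and-Run ballistic.

\paragraph{Comparison with the Gibbs sampler}
The Dirichlet form of random-scan Gibbs is given by \eqref{eq:form}, divided by $Z$, with $\sigma$ replaced by the uniform law on the coordinate directions.

\begin{lemma}\label{lem:gibbs}
Let $k\geq2$ and $n\geq1$. For almost every orthonormal basis, the spectral gap of the random-scan Gibbs sampler is $O(\kappa^{-1})$.
\end{lemma}

\begin{proof}
Fix $z$ on a component of codimension $k$. Since $\dim M\leq d-2$, for almost every basis each coordinate line through $z$ meets $M$ only at $z$ and is not tangent there. Let $B$ be a sufficiently small ball around $z$. Then each coordinate line $\ell$ meeting $B$ has a segment containing $\ell\cap B$ on which $U$ is $c$-strongly convex, and off which $U\geq c$.

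Let $f$ be smooth, supported in $B$, and nonconstant on $M$. By the Poincar\'e inequality for strongly log-concave measures on the segment,
\[
\inf_b\int_\ell(f-b)^2m\ \leq\ C\kappa^{-1}\int_\ell m+C\int_{\ell\cap\{U\geq c\}}m\;.
\]
So the Gibbs energy of $f$ is $O(\kappa^{-1})$, while $\Var_\mu(f)\geq c$.
\end{proof}

In codimension one the advantage can be a full factor $\kappa$. For $U=(|x|^2-1)^2$, the function $x_1^2$ differs by $|x|^2-1$ from a function of the other coordinates. Its Gibbs energy is thus at most $\int U\,d\mu=O(\kappa^{-1})$ in every basis, whereas the gap of Hit-and-Run stays bounded below.

\subsection{Mixing of Hit-and-Run}

\begin{theorem}\label{thm:mix}
Assume \textup{(A1)--(A3)}. For each compact $\K\subset\R^d$ and $\delta\in(0,1)$, there is $C$ such that, for all large $\kappa$,
\[
\sup_{x\in\K}\mathsf{TV}\bigl(\pi^t(x,\cdot),\mu\bigr)\leq\delta\qquad\text{whenever}\quad t\ \geq\ C\,\lambda_1^{-1}\log\kappa\;.
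\]
\end{theorem}

\begin{proof}
Let $\K'=\{U\leq\max_\K U+1\}$ and $\beta=3\kappa^{-1}\log\kappa$. By (A3), every line satisfies $\int_{\ell\cap\{U>s\}}m\leq Ce^{-(\kappa-1)s}$. For a line meeting $\K'$, apply Lemma~\ref{lem:line}(i) at a minimizer of $U$ on it. It follows that a step along this line ends with $U>\min_\ell U+\beta$ with probability at most $C\kappa^{-2}$.

Kill the chain $(X_i)$ at the first such step. During $N=O(\log\kappa)$ steps, it is killed with probability $o(1)$ and otherwise stays in $\K'$. A descent direction, as in the proof of Lemma~\ref{lem:tail}, is drawn with probability at least $c_0$. Hence
\[
\mathbb E[U(X_{i+1});\,\text{alive}]\ \leq\ (1-c_0/2)\,\mathbb E[U(X_i);\,\text{alive}]+\beta\;.
\]
For a suitable $N=O(\log\kappa)$, Markov's inequality gives $U(X_N)\leq C\beta$ with probability at least $1-\delta/4$.

Every line through such a point $x$ has $I\geq\kappa^{-C_1}$. Since $m\leq1$, the next step has length less than $\kappa^{-C_1-1}$ with probability at most $2/\kappa$. For longer steps, \eqref{eq:kernel} bounds the density of $\pi(x,\cdot)$ relative to $\mu$ by $\kappa^{C_2}$. So the law of $X_{N+1}$ dominates a measure of mass at least $1-\delta/2$ whose relative density is at most $\kappa^{C_2}$. After $s$ further steps, the total variation distance is at most $\delta/2+\kappa^{C_2}(1-\lambda_1)^s$.
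\end{proof}

\section{Hit-and-Run in thin convex shells}\label{sec:shell}

We now prove a bound in codimension one with explicit dependence on the dimension.

\begin{theorem}\label{thm:shell}
Let $d\geq3$, and let $V:\R^d\to\R$ be smooth with $\min V=0$ and $I_d\leq\nabla^2V\leq LI_d$. Let $t_0>0$ and $\delta=1/(8Ld)$. Let $\varrho\geq0$ be any function with $0<\int\varrho<\infty$ that is supported in $[t_0,(1+\delta)t_0]$. Then Hit-and-Run for $\mu\propto\varrho(V)$ satisfies
\[
\lambda_1\ \geq\ \frac1{108\,L^4\,d}\;.
\]
\end{theorem}

The constant $L$ controls the shape of the level sets only. The stiffness of the target lies in $\varrho$, which is arbitrary. Examples are uniform distributions on arbitrarily thin shells, and $e^{-\kappa(V-t_1)^2}$ restricted to the shell, for any $\kappa$ and $t_1$. The order $1/d$ cannot be improved. For $V=|x|^2/2$, the conditional mean on $x+\R v$ is $x-(x\cdot v)v$, so linear functions are eigenfunctions of $\pi$ with eigenvalue $1-1/d$.

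Let $\Sigma_t=\{V=t\}$, with surface measure $dS$, and put $\nu_t=dS/|\nabla V|$. On $\Sigma_t$ we have $2t\leq|\nabla V|^2\leq2Lt$. We use the following theorem of Escobar \cite{Escobar}. If $\Omega\subset\R^d$, $d\geq3$, is a smooth convex body with principal curvatures at least $c_*>0$, then
\begin{equation}\label{eq:escobar}
\int_\Omega|\nabla u|^2\ \geq\ \frac{c_*}2\,\inf_c\int_{\partial\Omega}(u-c)^2\,dS\qquad\text{for all }u\in H^1(\Omega)\;.
\end{equation}

\begin{lemma}\label{lem:newton}
For all $t>0$ and $f\in L^2(\nu_t)$,
\[
\frac1{4a}\iint\frac{(f(x)-f(y))^2}{|x-y|^{d-2}}\,\nu_t(dx)\,\nu_t(dy)\ \geq\ \frac1{6\,d\,L^{7/2}}\,\inf_c\int(f-c)^2\,d\nu_t\;.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{V\leq t\}$ and $\mathsf N(x)=|x|^{2-d}/((d-2)a)$. Let $h$ be the capacitary potential of $\Omega$, which equals one on $\Omega$, is harmonic outside, and vanishes at infinity. Then $h=\mathsf N*\omega$, where $\omega=|\nabla h|\,dS$ is the equilibrium measure and the gradient is taken from outside.

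By the Hessian bounds, at each $x\in\Sigma_t$ the body $\Omega$ contains a tangent ball of radius $|\nabla V(x)|/L$ and is contained in a tangent ball of radius $|\nabla V(x)|$. Comparing $h$ with the potentials of these balls by the maximum principle gives
\begin{equation}\label{eq:equil}
(d-2)\,\nu_t\ \leq\ \omega\ \leq\ (d-2)L\,\nu_t\;.
\end{equation}

The operator $Sf=\mathsf N*(f\omega)$ is a symmetric Markov operator on $L^2(\omega)$. Let $f$ be smooth with $\int f\,d\omega=0$, and let $u=\mathsf N*(f\omega)$ on $\R^d$. Then $\int u\,d\omega=0$ and $\langle f,Sf\rangle_\omega=\int_{\R^d}|\nabla u|^2$. Outside $\Omega$, use the identity
\[
|\nabla u|^2\ =\ h^2|\nabla(u/h)|^2+\nabla h\cdot\nabla(u^2/h)
\]
and integrate by parts. The boundary term at infinity vanishes because $u/h$ is bounded. This gives $\int_{\Omega^c}|\nabla u|^2\geq\int u^2d\omega$.

Inside $\Omega$, apply \eqref{eq:escobar} with $c_*=(2Lt)^{-1/2}$. By \eqref{eq:equil}, $dS\geq\sqrt{2t}\,d\omega/((d-2)L)$. Hence
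\[
\int_\Omega|\nabla u|^2\ \geq\ \beta\int u^2\,d\omega\;,\qquad\text{where}\quad\beta=\frac1{2(d-2)L^{3/2}}\leq\frac12\;.
\]
Thus $(1+\beta)\|Sf\|_\omega^2\leq\langle f,Sf\rangle_\omega$. By the Cauchy--Schwarz inequality, $\langle f,Sf\rangle_\omega\leq\|f\|^2_\omega/(1+\beta)$. By density, every $f\in L^2(\omega)$ satisfies
\[
\frac12\iint(f(x)-f(y))^2\,\mathsf N(x-y)\,\omega(dx)\,\omega(dy)\ \geq\ \frac{2\beta}3\,\inf_c\int(f-c)^2\,d\omega\;.
\]
Inserting \eqref{eq:equil} on both sides proves the claim, even with $d-2$ in place of $d$ on its right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
Let $m=\varrho(V)$. Write $f=g+f^\perp$, where $g$ is the conditional expectation of $f$ given $V$.

\emph{Variance within levels.}
For a line $\ell$ with direction $v$, put $V_\ell=\min_\ell V$. For $t>V_\ell$, the line meets $\Sigma_t$ in two points $x,y$. Let $p_x=|\nabla V(x)\cdot v|$, and define $p_y$ likewise. At these points the length elements are $dt/p_x$ and $dt/p_y$. Minimizing over $c$ separately at each level gives
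\[
\inf_c\int_\ell(f-c)^2m\ \geq\ \int_{V_\ell}^\infty\frac{(f(x)-f(y))^2}{p_x+p_y}\,\varrho(t)\,dt\;.
\]
For fixed $t$, parametrize lines by their entry and exit points. Projecting $dS(x)$ onto $v^\perp$, and $dS(y)$ radially from $x$, shows that
\[
d\ell\ =\ a^{-1}p_x\,p_y\,|x-y|^{1-d}\,\nu_t(dx)\,\nu_t(dy)\;.
\]
Strong convexity and $V(x)=V(y)$ give $p_x,p_y\geq|x-y|/2$, so $p_xp_y/(p_x+p_y)\geq|x-y|/4$. Lemma~\ref{lem:newton} and the coarea formula now yield
\begin{equation}\label{eq:within}
\|f^\perp\|_{L^2(\mu)}^2\ \leq\ 6\,d\,L^{7/2}\,\E(f)\;.
\end{equation}

\emph{Variance across levels.}
Let $w_\ell(t)=1/p_x+1/p_y$, and let $\mathcal A$ be the set of lines with $V_\ell\leq(1-\delta)t_0$. Both $p_x^2$ and $p_y^2$ lie between $2(t-V_\ell)$ and $2L(t-V_\ell)$. For $\ell\in\mathcal A$, the quantity $t-V_\ell$ varies by at most a factor two over $[t_0,(1+\delta)t_0]$. Hence $w_\ell(t)\geq w_\ell(s)/\sqrt{2L}$ for all $s,t$ in this interval.

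Let $x\in\Sigma_s$ have unit normal $n_x$. The line $\ell=x+\R v$ satisfies
\[
V_\ell\ \leq\ s-\frac{(\nabla V(x)\cdot v)^2}{2L}\ \leq\ s\Bigl(1-\frac{(n_x\cdot v)^2}L\Bigr)\;.
\]
So $\ell\in\mathcal A$ whenever $(n_x\cdot v)^2\geq1/(4d)$. The variable $(n_x\cdot v)^2$ has mean $1/d$ and second moment at most $3/d^2$. By the Paley--Zygmund inequality, this event has probability at least $3/16$. Consequently
\[
\int_{\mathcal A}w_\ell(s)\,d\ell\ =\ \int_{\Sigma_s}\sigma\{v:x+\R v\in\mathcal A\}\,\nu_s(dx)\ \geq\ \frac3{16}\,\nu_s(\Sigma_s)\;.
\]
Choose $s$ to maximize $\nu_s(\Sigma_s)$ over the interval, and view $g$ as a function of the level. Then
\[
\E_m(g)\ \geq\ \int_{\mathcal A}\inf_c\int(g(t)-c)^2\varrho(t)\,w_\ell(t)\,dt\,d\ell\ \geq\ \frac3{16\sqrt{2L}}\,\inf_c\int(g(t)-c)^2\varrho(t)\,\nu_t(\Sigma_t)\,dt\;.
\]
This shows that $\Var_\mu(g)\leq8\sqrt L\,\E(g)$.

Finally, $\E(g)\leq2\E(f)+2\|f^\perp\|^2_{L^2(\mu)}$. Together with \eqref{eq:within}, this gives
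\[
\Var_\mu(f)\ \leq\ 17\sqrt L\,\|f^\perp\|_{L^2(\mu)}^2+16\sqrt L\,\E(f)\ \leq\ (102\,d+16)L^4\,\E(f)\ \leq\ 108\,L^4d\;\E(f)\;.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABGM} Y.~Abbasi-Yadkori, P.~L.~Bartlett, V.~Gabillon, A.~Malek. Hit-and-Run for sampling and planning in non-convex spaces. arXiv:1610.08865.
\bibitem{AP} C.~Andrieu, S.~Power. A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains. arXiv:2612.42881.
\bibitem{ALZ} F.~Ascolani, H.~Lavenant, G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem{BRS} C.~J.~P.~B\'elisle, H.~E.~Romeijn, R.~L.~Smith. Hit-and-run algorithms for generating multivariate distributions. \emph{Math. Oper. Res.} 18 (1993).
\bibitem{BRTP} A.~Beskos, G.~Roberts, A.~Thiery, N.~Pillai. Asymptotic analysis of the random walk Metropolis algorithm on ridged densities. \emph{Ann. Appl. Probab.} 28 (2018).
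\bibitem{BEO} N.~Bou-Rabee, A.~Eberle, S.~Oberd\"orster. Ballistic convergence in Hit-and-Run Monte Carlo and a coordinate-free randomized Kaczmarz algorithm. arXiv:2412.07643.
\bibitem{BBM} J.~Bourgain, H.~Brezis, P.~Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001.
\bibitem{BGK} A.~Bovier, V.~Gayrard, M.~Klein. Metastability in reversible diffusion processes II: precise asymptotics for small eigenvalues. \emph{J. Eur. Math. Soc.} 7 (2005).
\bibitem{DV} A.~B.~Dieker, S.~S.~Vempala. Stochastic billiards for sampling from the boundary of a convex set. \emph{Math. Oper. Res.} 40 (2015).
\bibitem{Escobar} J.~F.~Escobar. The geometry of the first non-zero Stekloff eigenvalue. \emph{J. Funct. Anal.} 150 (1997).
\bibitem{Hwang} C.-R.~Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.} 8 (1980).
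\bibitem{JW} S.~Jarohs, T.~Weth. Local compactness and nonvanishing for weakly singular nonlocal quadratic forms. \emph{Nonlinear Anal.} 193 (2020).
\bibitem{KV} Y.~Kook, S.~S.~Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878.
\bibitem{LV} L.~Lov\'asz, S.~Vempala. Hit-and-run from a corner. \emph{SIAM J. Comput.} 35 (2006).
\bibitem{RS} H.~E.~Romeijn, R.~L.~Smith. Simulated annealing for constrained global optimization. \emph{J. Global Optim.} 5 (1994).
\bibitem{Smith} R.~L.~Smith. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. \emph{Oper. Res.} 32 (1984).
\bibitem{Zhang} R.~Zhang. Hit-and-Run mixes as fast as the ball walk. arXiv:2608.13487.
\end{thebibliography}

\end{document}
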